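# Change-point estimation from indirect observations: minimax complexity for an arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of locating a singularity, or any known pulse, observed through a linear filter in Gaussian noise. We show that a one-dimensional integral determines the minimax risk up to a factor of two in the noise level. The result is non-asymptotic and holds for every square integrable pulse and every monotone loss. The upper bound is attained by an estimator whose error has a density exactly proportional to the Hellinger affinity. The lower bound follows from an inequality valid in all Gaussian mean models. We extend both bounds to an ellipsoidal nuisance, with a possible logarithmic gap in its radius, and obtain sharp rates for filters with zeros.

**Résumé**

Nous montrons qu'une intégrale simple détermine le risque minimax de localisation d'un signal de forme arbitraire, à un facteur deux près sur le niveau du bruit. Le résultat est non asymptotique. Nous donnons aussi des bornes en présence d'une nuisance ellipsoïdale.

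## 1 Introduction

Three problems motivate this work. In each of them one observes

$$dY(t)=[aS(t-\theta)+q(t)]\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\tag{1}$$

where $S$ is a known periodic function, $q$ is a nuisance, $W$ is a Wiener process, and $\theta$ is to be estimated.

**Problem 1.** [*Location of a cusp.*] The derivative of order $\alpha\ge0$ of a signal jumps at $\theta$. Here $S$ is a fractional integral of the saw-tooth function.

**Problem 2.** [*A jump behind an irregular blur.*] A function with one jump is convolved with a kernel $K$. The Fourier coefficients of $K$ may oscillate or vanish, as they do for motion blur.

**Problem 3.** [*Delay of an arbitrary waveform.*] The pulse $S$ is any element of $L_2[0,1]$. Its autocorrelation may have many side lobes, so gross errors compete with local ones. This is the threshold effect of radar ranging (Woodward (1953)).

Goldenshluger, Juditsky, Tsybakov and Zeevi (2008), cited below as GJTZ, reduced such problems to estimating the frequency of a harmonic in noise of size $\varepsilon\sigma_k$. Their work followed Korostelev (1987), Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006). Assuming $\sigma_k\asymp k^\beta$, they found the minimax rate for $\beta>3/2$, the rate up to a logarithm for $1/2<\beta\le3/2$, and the amplitude below which localization fails. These results raise a more basic question: *which functional of the spectrum is the minimax complexity?*

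The general tools do not answer it. The bounds of Ziv and Zakai (1969) and Weiss and Weinstein (1985) are built from pairs of shifts, and they need not be tight; see Merhav (2011) and Jeong, Dytso and Cardone (2024). The theory of Ibragimov and Has'minskii (1981) needs growth conditions on the Hellinger distance. The entropy method of Le Cam (1973) and Birgé (1983) measures the error in Hellinger distance, which for a general pulse does not determine the error in $\theta$.

We answer the question completely when $q=0$, or when $q$ is a stationary Gaussian process with known spectrum. For $q=0$, put

$$\Psi^2(\varepsilon)=\frac{\int_{-1/2}^{1/2}t^2\exp\{-a^2\|S(\cdot-t)-S\|_2^2/(2\varepsilon^2)\}\,dt}{\int_{-1/2}^{1/2}\exp\{-a^2\|S(\cdot-t)-S\|_2^2/(2\varepsilon^2)\}\,dt}.$$

Then, for **every** $S$, $a$ and $\varepsilon$, the minimax root mean square error satisfies

$$\tfrac12\Psi(\varepsilon)\le R^*\le\Psi(2\varepsilon).\tag{2}$$

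Similar inequalities hold for all error probabilities, and one estimator attains all the upper bounds. For a deterministic nuisance in an arbitrary ellipsoid our result is less complete: the two bounds may differ by the square root of a logarithm in the radius of the ellipsoid. They still give the sharp rate and critical amplitude under an assumption weaker than that of GJTZ.

The proofs compare (1) with an experiment containing *two* pulses whose positions attract each other. For the right attraction the posterior factorizes, so that the second position is itself a posterior sample of the first. We show that this experiment is more informative than (1), and becomes less informative when the noise is doubled.

The ingredients have precedents. Duplicating variables and passing to sums and differences is the device of Ginibre (1970), also used by Regev and Stephens-Davidowitz (2017). Exchangeability of the truth and a posterior sample is the identity of Nishimori (1981). Square roots of likelihoods appear in Walker and Hjort (2001). Garban and Spencer (2022) use a one-sided comparison between a posterior for phases and a ferromagnet. For detection against pure noise, affinities and second moments at two amplitudes are compared in arXiv:2612.47594. To our knowledge, (2) and Theorems 1 and 2 below are new.

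Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs, apart from two trigonometric estimates given in the Appendix.

## 2 Sequence space problem formulation

Let $\mathbf T=\mathbf R/\mathbf Z$. For $t\in\mathbf T$, let $|t|$ be the distance to $0$. We use the model of GJTZ:

$$y_k=ae^{2\pi ik\theta}+g_k+\varepsilon\sigma_k\xi_k,\qquad k=1,2,\dots\tag{3}$$

Here $\xi$ is a *standard noise*: the real and imaginary parts of the $\xi_k$ are independent $\mathcal N(0,1)$ variables. The only condition on $\sigma_k\in(0,\infty]$ is

$$\sum_k\sigma_k^{-2}<\infty .$$

Frequencies with $\sigma_k=\infty$ are unobserved and are omitted from all sums.

Model (1) takes this form with $\sigma_k=(\sqrt2|S_k|)^{-1}$, where $S_k$ are the Fourier coefficients of $S$. The condition then says that $S\in L_2$. In Problem 1, $\sigma_k\asymp k^{\alpha+1}$, and in Problem 2, $\sigma_k\asymp k/|K_k|$. An independent stationary Gaussian nuisance with known spectrum only changes $(\sigma_k)$.

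The deterministic nuisance belongs to an ellipsoid

$$G=\Big\{g:\ \sum_k|g_k|^2/b_k^2\le1\Big\},\qquad 0\le b_k<\infty,$$

where $b_k=0$ forces $g_k=0$. The Sobolev class $G_s(L)$ corresponds to $b_k=Lk^{-s}$.

As in the definition of the minimax risk for $\theta$ in GJTZ, the amplitude is fixed, and we take $a>0$. Our estimator, unlike theirs, uses its value. Adaptation is not considered here.

## 3 Main results

### 3.1 Preliminaries

**Complexity measures.** Estimators may be randomized. Define

$$R^*[G]=\inf_{\hat\theta}\sup_{\theta,\,g\in G}\big(E|\hat\theta-\theta|^2\big)^{1/2},\qquad P^*[h;G]=\inf_{\hat\theta}\sup_{\theta,\,g\in G}P\{|\hat\theta-\theta|>h\}.$$

A *loss* is a nondecreasing function $w:[0,\infty)\to[0,\infty)$. We write $\Phi$ for the standard normal distribution function. Complex sequences are treated as real ones, with $\langle z,x\rangle=\sum_k\Re(z_k\bar x_k)$.

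**Affinity measures.** For a summable sequence $\lambda=(\lambda_k)$ of nonnegative numbers, let

$$D_\lambda(t)=\sum_k\lambda_k(1-\cos2\pi kt),\qquad Z_\lambda=\int_{\mathbf T}e^{-D_\lambda(t)}dt,\qquad \mu_\lambda(dt)=Z_\lambda^{-1}e^{-D_\lambda(t)}dt.$$

Put $x_k(t)=\sqrt{\lambda_k}\,e^{2\pi ikt}$. Then

$$\tfrac12\|x(t)-x(t')\|^2=D_\lambda(t-t').\tag{4}$$

In particular, $e^{-D_\lambda(t)/4}$ is the Hellinger affinity between the laws of $x(0)+\xi$ and $x(t)+\xi$.

### 3.2 Change-point estimation

In this subsection $G=\{0\}$ and $\lambda_k=a^2/(\varepsilon\sigma_k)^2$. Replacing $\lambda$ by $\lambda/4$ amounts to doubling $\varepsilon$. The normalized data $\tilde y_k=y_k/(\varepsilon\sigma_k)$ satisfy $\tilde y=x(\theta)+\xi$.

**Estimator construction.** Draw $\tau$ from $\mu_{\lambda/4}$ and a standard noise $\zeta$, independently of each other and of the data. Superpose the data with their own echo at lag $\tau$:

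$$z_k=\frac{1+e^{2\pi ik\tau}}2\,\tilde y_k+\frac{1-e^{2\pi ik\tau}}2\,\zeta_k .\tag{5}$$

Then draw $\hat\theta_*$ from the density on $\mathbf T$ proportional to

$$\exp\Big\{\tfrac12\sum_k\sqrt{\lambda_k}\,\Re\big(z_ke^{-2\pi ikt}\big)\Big\}.\tag{6}$$

**Theorem 1** *For every $\theta$, the error $\hat\theta_*-\theta$ has exactly the distribution $\mu_{\lambda/4}$.*

**Lower bounds.** The next inequality does not use the shift structure. Let $U$ be a standard Borel space and $m:U\to\ell_2$ a measurable map. For a finite nonzero measure $\nu$ on $U$, define the probability measure

$$Q(du,du')\ \propto\ \exp\{-\tfrac12\|m(u)-m(u')\|^2\}\,\nu(du)\,\nu(du').\tag{7}$$

Let $T$ be a measurable map from $U$ to a separable metric space with distance $\rho$. Write $T=T(u)$ and $T'=T(u')$.

**Theorem 2** *Let $u$ have the marginal law of $Q$, and let $\hat T$ be any estimator based on $m(u)+\xi$. Then, for every loss $w$,*

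$$Ew\big(\rho(\hat T,T)\big)\ge\frac12\int w\big(\tfrac12\rho(T,T')\big)dQ,\qquad E\rho^2(\hat T,T)\ge\frac14\int\rho^2(T,T')\,dQ.\tag{8}$$

*If $T$ is bounded and complex-valued, then*

$$E|\hat T-T|^2\ge\frac12\int|T-T'|^2dQ.\tag{9}$$

Together the two theorems give the main result.

**Theorem 3** *Let $G=\{0\}$, and let $a$, $\varepsilon$, $(\sigma_k)$ be arbitrary.*

*(i) For every loss $w$,*

$$\frac12\int w(|t|/2)\,d\mu_\lambda\ \le\ \inf_{\hat\theta}\sup_\theta Ew(|\hat\theta-\theta|)\ \le\ \int w(|t|)\,d\mu_{\lambda/4}.$$

*(ii) Inequality (2) holds, that is,*

$$\frac14\int|t|^2d\mu_\lambda\le (R^*[G])^2\le\int|t|^2d\mu_{\lambda/4}.$$

*(iii) The risk $M^*=\inf_{\hat T}\sup_\theta E|\hat T-e^{2\pi i\theta}|^2$ satisfies*

$$\int(1-\cos2\pi t)\,d\mu_\lambda\le M^*\le\int(1-\cos2\pi t)\,d\mu_{\lambda/4}.$$

*Both constants in (iii) are optimal. The left inequality fails in general for $\mu_{c\lambda}$ with $c<1$, and the right one fails for $\mu_{c\lambda}$ with $c>1/4$.*

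**Remarks:**

1. By Theorem 1, $\hat\theta_*-B$ is a confidence set of exact level $\mu_{\lambda/4}(B)$, for every Borel set $B$ and every noise level.

2. The same integral describes local and gross errors. The main lobe of $e^{-D_\lambda}$ gives the local accuracy, and the threshold is reached when the rest of the circle carries comparable mass.

3. Pairwise comparisons cannot replace the integral. Let $\lambda_k=\ell\le1$ for $k\in\{n_0^j,\,n_0^j+1:\ 1\le j\le n\}$, and $\lambda_k=0$ otherwise. We have
$$\cos2\pi kt+\cos2\pi(k+1)t=2\cos(\pi t)\cos(2\pi kt+\pi t).$$
Hence $D_\lambda(t)\ge8n\ell|t|^2$, and two-point bounds, including the binary Ziv–Zakai bound, are $O((n\ell)^{-1/2})$. As $n_0\to\infty$, the vector $(t,n_0t,\dots,n_0^nt)$ becomes uniform on $\mathbf T^{n+1}$. So $\mu_\lambda$ converges weakly to the density proportional to $I_0(2\ell\cos\pi t)^n$, where $I_0$ is the modified Bessel function. Since $(\ln I_0)'(v)\asymp v$ on $[0,2]$, Theorem 3 gives, for large $n_0$,
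$$R^*\asymp\min\{1,(\ell\sqrt n)^{-1}\}.$$
At $\ell=n^{-1/2}$ the risk is of order one, while the pairwise bounds are $O(n^{-1/4})$.

4. Theorem 2 contains Gaussian versions of the usual lower bound methods. Two atoms give Le Cam's bound. The counting measure on $M$ points with divergences at most $\kappa$ gives $Q\{u=u'\}\le e^\kappa/M$, a bound of Fano type. On a hypercube $Q$ is a product measure, which gives Assouad's bound. For finite $U$, every prior is the marginal of some $Q$, by the scaling theorem of Sinkhorn (1964).

5. The proof of Theorem 1 uses only that each coordinate of the signal is a multiple of a character of a compact abelian group. It therefore also covers multidimensional shifts and an unknown sign or phase of $a$.

### 3.3 Deterministic nuisance

Let $G$ be any ellipsoid. For a parameter $r>0$, put

$$v_k^2=\varepsilon^2\sigma_k^2+\frac{b_k^2}{r^2},\qquad \lambda_k=\frac{a^2}{v_k^2},\qquad p_k=\frac{b_k^2}{r^2v_k^2}\in[0,1],\tag{10}$$

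and write $p\lambda=(p_k\lambda_k)$. Let $\hat\theta_r$ be the estimator (5)–(6) applied to

$$\tilde y_k=(y_k+r^{-1}b_k\eta_k)/v_k,$$

where $\eta$ is a further independent standard noise.

**Theorem 4** *For all $r,h>0$,*

$$\tfrac12\mu_\lambda\{|t|>2h\}-\mu_\lambda\{2D_{p\lambda}(t)>r^2\}\ \le\ P^*[h;G]\ \le\ \Phi\Big(\Phi^{-1}\big(\mu_{\lambda/4}\{|t|>h\}\big)+r\Big),\tag{11}$$

$$R^*[G]\le e^{r^2/4}\Big(\int|t|^4d\mu_{\lambda/4}\Big)^{1/4}.\tag{12}$$

*The estimator $\hat\theta_r$ satisfies both upper bounds.*

**Remarks:**

1. Let $\kappa=\int D_{p\lambda}\,d\mu_\lambda$. The subtracted term in (11) is at most $2\kappa/r^2$. Since the relative entropy of $\mu_\lambda$ is nonnegative, $\kappa\le\int D_\lambda\, d\mu_\lambda\le\ln(1/Z_\lambda)$. Thus, at fixed confidence levels, the upper bound can be used with $r=1$ and the lower bound with $r^2$ a large multiple of $\kappa$. This is the gap mentioned in the Introduction. It is a constant when $\kappa$ is bounded. We do not know a formula with absolute constants for all ellipsoids and all spectra.

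2. Masking a bounded perturbation by added Gaussian noise is a known device; see Cohen, Rosenfeld and Kolter (2019). The weights $p_k$ are those of linear minimax estimation over an ellipsoid (Donoho (1994)).

### 3.4 Application to filters with zeros

GJTZ require two-sided polynomial bounds on every $\sigma_k$. We need the upper bound on only part of the spectrum.

**Assumption (B).** For some $\beta>1/2$ and $\underline\sigma,\bar\sigma>0$, we have $\sigma_k\ge\underline\sigma k^\beta$ for all $k$. Moreover, $\sigma_k\le\bar\sigma k^\beta$ for all $k$ in a set $\mathcal K$ of natural density greater than $1/2$.

Density $1/2$ would not suffice, since the even frequencies do not identify $\theta$.

**Theorem 5** *Let Assumption (B) hold, fix $s>-1/2$ and $L>0$, and let $\varepsilon\to0$.*

*(i) For fixed $a$,*

$$R^*[G_s(L)]\asymp\psi_\varepsilon:=\begin{cases}\varepsilon^{2/(2\beta-1)},&1/2<\beta<3/2,\\ \varepsilon(\ln\varepsilon^{-1})^{-1/2},&\beta=3/2,\\ \varepsilon^{(2s+3)/(2\beta+2s)},&\beta>3/2.\end{cases}$$

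*(ii) Let $\phi_\varepsilon=(\varepsilon\sqrt{\ln\varepsilon^{-1}})^{(2s+1)/(2\beta+2s)}$. There are $c_0,C_0>0$ such that $R^*[G_s(L)]$ stays bounded away from zero if $a\le c_0\phi_\varepsilon$, and tends to zero if $a\ge C_0\phi_\varepsilon$.*

In Problem 1 with $\alpha\le1/2$, part (i) shows that the lower bounds of GJTZ have the right order in $\varepsilon$, as those authors expected.

In Problem 2, let $K$ be the box-car kernel of width $\ell\in(0,1)$, $\ell\ne1/2$. Then $\sigma_k\asymp k^2/|\sin\pi k\ell|$. Assumption (B) holds with $\beta=2$, by periodicity for rational $\ell$ and by equidistribution otherwise. Hence the rate for locating the jump does not depend on the arithmetic of $\ell$. This contrasts with recovery of the whole function (Johnstone and Raimondo (2004)).

## 4 Proofs of main results

### 4.1 Preliminary results

Let $\gamma$ be the law of a standard noise. For $x\in\ell_2$, the series $\langle z,x\rangle$ converges for $\gamma$-almost all $z$; set it to zero elsewhere. By the Cameron–Martin formula, $x+\xi$ has density $\exp\{\langle z,x\rangle-\|x\|^2/2\}$ with respect to $\gamma$.

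**Proposition 1** *Let $(u,u')$ have the law (7), let $\xi$ be an independent standard noise, and put*

$$z=m(u)+m(u')+\xi .$$

*Given $z$, the variables $u$ and $u'$ are independent, with common law*

$$\Pi_z(du)\propto\exp\{\langle z,m(u)\rangle-\|m(u)\|^2\}\,\nu(du).$$

**Proof:** Write $m=m(u)$ and $m'=m(u')$. The density of $(u,u',z)$ with respect to $\nu\otimes\nu\otimes\gamma$ is proportional to

$$\exp\{-\tfrac12\|m-m'\|^2+\langle z,m+m'\rangle-\tfrac12\|m+m'\|^2\}.$$

By the parallelogram identity, this equals

$$\exp\{\langle z,m\rangle-\|m\|^2\}\,\exp\{\langle z,m'\rangle-\|m'\|^2\}.$$

By Fubini's theorem, the normalizing constant of $\Pi_z$ is finite for almost all $z$. ∎

**Proposition 2** *In the setting of Proposition 1, let $\eta$ be independent of $(u,u',\xi)$. Then (8) and (9) hold for every measurable function $\hat T$ of $(z,u',\eta)$.*

**Proof:** Draw $u''$ from $\Pi_z$, independently of everything else given $z$, and put $T''=T(u'')$. Let $\mathcal F$ be the $\sigma$-field generated by $(z,u',\eta)$. By Proposition 1, given $\mathcal F$ the variables $u$ and $u''$ are independent with law $\Pi_z$. Hence $(\hat T,T)$ and $(\hat T,T'')$ have the same law. Moreover, $(u,u'')$ has the same law $Q$ as $(u,u')$.

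The triangle inequality gives $\rho(T,T'')\le\rho(\hat T,T)+\rho(\hat T,T'')$. Therefore

$$w\big(\tfrac12\rho(T,T'')\big)\le w\big(\rho(\hat T,T)\big)+w\big(\rho(\hat T,T'')\big),$$

$$\rho^2(T,T'')\le2\rho^2(\hat T,T)+2\rho^2(\hat T,T'').$$

Taking expectations proves (8). For (9), note that

$$E|\hat T-T|^2\ge E\operatorname{Var}(T\mid\mathcal F)=\tfrac12E|T-T''|^2.\qquad∎$$

### 4.2 Proof of Theorem 1

The squared moduli of the two coefficients in (5) add up to one. Hence

$$z=\tfrac12x(\theta)+\tfrac12x(\theta+\tau)+\xi',\tag{13}$$

where, given $(\theta,\tau)$, $\xi'$ is a standard noise.

First let $\theta$ be uniform on $\mathbf T$, and put $\theta'=\theta+\tau$. Take $m=x/2$, and let $\nu$ be the Lebesgue measure. By (4),

$$\tfrac12\|m(\theta)-m(\theta')\|^2=D_{\lambda/4}(\tau),$$

so $(\theta,\theta')$ has the law (7), and Proposition 1 applies to (13).

Since $\|m(t)\|$ is constant, $\Pi_z$ has the density (6). Given $z$, both pairs $(\theta,\hat\theta_*)$ and $(\theta,\theta')$ therefore have the law $\Pi_z\otimes\Pi_z$. It follows that $\hat\theta_*-\theta$ is distributed as $\theta'-\theta=\tau$.

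Now fix $\theta$. By (13), the law of the sequence $(z_ke^{-2\pi ik\theta})$ does not depend on $\theta$. By (6), the conditional density of $\hat\theta_*-\theta$ is a fixed function of this sequence. So the law of the error is the same for all $\theta$, and it equals its average $\mu_{\lambda/4}$. ∎

### 4.3 Proof of Theorem 2

In the setting of Proposition 1, the observation $m(u)+\xi$ equals $z-m(u')$. Any estimator based on it is thus a function of $(z,u',\eta)$, where $\eta$ is its randomization. Apply Proposition 2. ∎

### 4.4 Proof of Theorem 3

Apply Theorem 2 with $m=x$ and the Lebesgue measure $\nu$. By (4), under $Q$ the variable $\theta$ is uniform and $\theta'-\theta$ has the law $\mu_\lambda$. This gives the three lower bounds.

The upper bounds in (i) and (ii) follow from Theorem 1. For (iii), take $\hat T=\int e^{2\pi it}\,\Pi_z(dt)$, with $z$ as in (5). As in Section 4.2, its risk does not depend on $\theta$. It therefore equals the average risk

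$$E\operatorname{Var}(e^{2\pi i\theta}\mid z)=\tfrac12E|e^{2\pi i\theta}-e^{2\pi i\theta'}|^2=\int(1-\cos2\pi t)\,d\mu_{\lambda/4}.$$

It remains to prove that the constants are optimal. Let $\lambda=(\ell,0,0,\dots)$ with $\ell\to0$. The estimator $\sqrt\ell\,\tilde y_1/(2+\ell)$ has risk $2/(2+\ell)=1-\ell/2+O(\ell^2)$, whereas

$$\int(1-\cos2\pi t)\,d\mu_{c\lambda}=1-c\ell/2+O(\ell^2).$$

So the left inequality fails for $c<1$.

Next let $\lambda=(\ell,\ell',0,\dots)$. The signals for $\theta=0$ and $\theta=1/2$ are at distance $2\sqrt\ell$. Use the sign of $\Re\hat T$ as a test between them. On the event that it errs, $|\hat T-e^{2\pi i\theta}|\ge1$. Hence $M^*\ge\Phi(-\sqrt\ell)$ for every $\ell'$. On the other hand,

$$\lim_{\ell'\to\infty}\int(1-\cos2\pi t)\,d\mu_{c\lambda}=\frac2{1+e^{2c\ell}}.$$

If $c>1/4$, this is smaller than $\Phi(-\sqrt\ell)$ for large $\ell$. ∎

### 4.5 Proof of Theorem 4

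*Step 1.* We have $\tilde y=x(\theta)+\Delta+\xi'$, where $\xi'$ is a standard noise and $\Delta_k=g_k/v_k$. For $g\in G$, (10) gives $\|\Delta\|\le r$.

When $\Delta=0$, the error of $\hat\theta_r$ has the law $\mu_{\lambda/4}$ by Theorem 1. By the Neyman–Pearson lemma, an event of probability $\delta$ under $\Delta=0$ has probability at most $\Phi(\Phi^{-1}(\delta)+r)$ under $\Delta$. This proves the upper bound in (11). The likelihood ratio of the two laws has second moment $e^{\|\Delta\|^2}\le e^{r^2}$, so the Cauchy–Schwarz inequality gives (12).

*Step 2.* Let $\theta$ be uniform, and let $\theta'-\theta$ be independent of $\theta$ with the law $\mu_\lambda$. Put $z=x(\theta)+x(\theta')+\xi$. With an independent standard noise $\eta$, define

$$y_k=ap_ke^{2\pi ik\theta'}+(1-p_k)v_k\big(z_k-x_k(\theta')\big)+\varepsilon\sigma_k\sqrt{p_k}\,\eta_k .$$

We have $(1-p_k)^2v_k^2+p_k\varepsilon^2\sigma_k^2=\varepsilon^2\sigma_k^2$. So, given $(\theta,\theta')$, the sequence $y$ follows the model (3) with

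$$g_k=ap_k\big(e^{2\pi ik\theta'}-e^{2\pi ik\theta}\big).\tag{14}$$

By (10),

$$\sum_k|g_k|^2/b_k^2=2r^{-2}D_{p\lambda}(\theta'-\theta).\tag{15}$$

Since $y$ is a function of $(z,\theta',\eta)$, Proposition 2 shows that every estimator satisfies

$$P\{|\hat\theta(y)-\theta|>h\}\ge\tfrac12\mu_\lambda\{|t|>2h\}.$$

The left side is at most the maximal error probability over $\mathbf T\times G$, plus $P\{g\notin G\}$. By (15), the last probability is the term subtracted in (11). ∎

### 4.6 Proof of Theorem 5

Here $c$ and $C$ denote positive constants depending on $(\sigma_k)$, $s$ and $L$, and in part (i) also on $a$. We use Lemma 2 of the Appendix, with its notation $N$, $A$, $\omega$. Put $\varrho=\min(1,2\beta-1)$. The function $\omega(v)/v^\varrho$ is nondecreasing on $(0,1]$.

*Step 1: the upper bound in (i).* Take $r=1$, so that $A\asymp N^{2s+1}$ grows as a power of $1/\varepsilon$. Write $\psi=\psi_\varepsilon$. In each of the three cases, $N\psi\to0$ and $A\,\omega(N\psi)\asymp1$. Lemma 2 therefore gives

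$$\begin{aligned}D_\lambda(t)&\le C(|t|/\psi)^\varrho&&\text{for }|t|\le\psi,\\ D_\lambda(t)&\ge c(|t|/\psi)^\varrho&&\text{for }\psi\le|t|\le1/N,\\ D_\lambda(t)&\ge cA&&\text{for }|t|\ge1/N.\end{aligned}\tag{16}$$

Hence $Z_{\lambda/4}\ge c\psi$ and

$$\int|t|^4e^{-D_\lambda(t)/4}dt\le C\psi^5+e^{-cA}\le C\psi^5.$$

Now (12) yields $R^*\le C\psi$.

*Step 2: the lower bound in (i).* By (16), there is $t_0\asymp\psi$ with $2D_\lambda(t_0)\le1$. Consider the parameters $(0,0)$ and $(t_0,g)$, where $g$ is given by (14) with $\theta=t_0$ and $\theta'=0$. By (15), $g\in G_s(L)$.

After division by $\varepsilon\sigma_k$, the squared distance between the two mean sequences is

$$2\sum_k(1-p_k)\lambda_k(1-\cos2\pi kt_0)\le1.$$

Theorem 2 with these two atoms gives $R^*\ge ct_0$.

*Step 3: small amplitudes.* Take $r^2=\ln\varepsilon^{-1}$. Then $A\asymp r^2a^2/\phi_\varepsilon^2$ and $\ln N\asymp r^2$.

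If $a\le c_0\phi_\varepsilon$, then $\Lambda:=\sum_k\lambda_k\le Cc_0^2r^2$. For small $c_0$ we get $2D_{p\lambda}\le4\Lambda\le r^2$, so the subtracted term in (11) vanishes.

The density of $\mu_\lambda$ is proportional to $e^H$, where $H(t)=\sum_k\lambda_k\cos2\pi kt$. Since $|H|\le\Lambda$,

$$\int|e^H-1|\le e^\Lambda\|H\|_2\le e^\Lambda\big(\Lambda\max_k\lambda_k\big)^{1/2}\le C\varepsilon^{-Cc_0^2}\,r^2N^{-\min(1,2s+1)/2}.$$

For small $c_0$ this tends to zero, so $\mu_\lambda$ tends to the uniform law. By (11), $P^*[1/8;G_s(L)]\ge1/4-o(1)$, and $R^*$ stays away from zero.

*Step 4: large amplitudes.* Keep $r^2=\ln\varepsilon^{-1}$ and let $a\ge C_0\phi_\varepsilon$, so that $A\ge cC_0^2r^2$. Since $\omega(v)\le v^\varrho$ on $(0,1]$, we have $D_\lambda(t)\le C$ for $|t|\le N^{-1}A^{-1/\varrho}$. Therefore, for large $C_0$,

$$\mu_{\lambda/4}\{|t|>1/N\}\le CNA^{1/\varrho}e^{-cA}\le e^{-2r^2}.$$

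As $\Phi^{-1}(e^{-2r^2})\sim-2r$, the upper bound in (11) at $h=1/N$ tends to zero. The error is bounded by $1/2$, so $R^*\to0$. ∎

## Appendix

**Lemma 1** *Let $\mathcal K$ have density greater than $1/2$. There is $c>0$ such that, for all large integers $M$ and all $t\in\mathbf T$,*

$$\sum_{k\in\mathcal K\cap[M,2M)}(1-\cos2\pi kt)\ge cM\min(1,M^2|t|^2).$$

**Proof:** There is $\delta>0$ such that, for large $M$, the set $B=\mathcal K\cap[M,2M)$ has at least $(\frac12+\delta)M$ elements and $\delta M\ge1$.

Let $d$ be an integer with $1\le d\le\delta M$. The sets $B$ and $B+d$ lie among $M+d$ consecutive integers, so they share at least $\delta M$ elements. Apply the inequality

$$1-\cos(v-v')\le2(1-\cos v)+2(1-\cos v')$$

to each pair $k,\,k-d\in B$, and sum. This gives

$$\delta M(1-\cos2\pi dt)\le4\sum_{k\in B}(1-\cos2\pi kt).$$

Choose $d=\lfloor\min\{\delta M,1/(2|t|)\}\rfloor$. Then $d|t|\le1/2$, and

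$$1-\cos2\pi dt\ge8d^2|t|^2\ge c\min(1,M^2|t|^2).\qquad∎$$

**Lemma 2** *Let Assumption (B) hold, let $b_k=Lk^{-s}$ with $s>-1/2$, and define $\lambda$ by (10). Put*

$$N=\lceil(r\varepsilon)^{-1/(\beta+s)}\rceil,\qquad A=a^2\varepsilon^{-2}N^{1-2\beta}.$$

*For $v\ge1$ let $\omega(v)=1$. For $v\le1$ let $\omega(v)$ be $v^{2\beta-1}$, $v^2\ln(e/v)$ or $v^2$, according as $\beta<3/2$, $\beta=3/2$ or $\beta>3/2$. If $r\varepsilon$ is small enough, then*

$$A\asymp a^2r^2N^{2s+1},\qquad\sum_k\lambda_k\le CA,\qquad\max_k\lambda_k\le CAN^{-\min(1,2s+1)},$$

*and $D_\lambda(t)\asymp A\,\omega(N|t|)$ uniformly on $\mathbf T$.*

**Proof:** The first relation follows from the definition of $N$. By (10),

$$\lambda_k\le Ca^2\min(r^2k^{2s},\ \varepsilon^{-2}k^{-2\beta}).$$

Use the first term for $k<N$ and the second for $k\ge N$. Since $s>-1/2$ and $\beta>1/2$, this gives the bounds on the sum and on the maximum.

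Put $\Omega(v)=\sum_{j\ge0}2^{j(1-2\beta)}\min(1,4^jv^2)$. Splitting the sum at $2^j\approx1/v$ shows that $\Omega\asymp\omega$.

The frequencies $k<N$ contribute at most $CA\min(1,N^2|t|^2)$ to $D_\lambda(t)$. The block $[2^jN,2^{j+1}N)$ contributes at most

$$CA\,2^{j(1-2\beta)}\min(1,4^jN^2|t|^2).$$

Hence $D_\lambda(t)\le CA\,\Omega(N|t|)$.

For $k\in\mathcal K$ with $k\ge N$, we have $\lambda_k\ge ca^2\varepsilon^{-2}k^{-2\beta}$. Lemma 1, applied to each block, gives the reverse inequality. ∎
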